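# The exact asymptotic worst case of the Fourier series based plug-in bandwidth for the Gaussian kernel

Claude

*Autonomous unpublished manuscript*

**Abstract:** Plug-in bandwidths rest on a formula that presupposes a square integrable second derivative. For the Gaussian kernel, we study the Fourier series based plug-in bandwidth when its number of terms is chosen by Hart's criterion with no upper limit. We divide its risk by that of the best deterministic bandwidth, and take the supremum over all square integrable densities supported in a fixed compact interval interior to the expansion interval. We prove that this supremum has a finite limit as the sample size $n$ grows, and we determine the limit for every value of the weight $\gamma$ in the criterion. The Fourier integral version has the same limit over all square integrable densities on the line. Numerically, the limit is about 1.62 for $\gamma=1$ and is smallest, about 1.37, near $\gamma=1.4$. Restricting the series to $o(n)$ terms makes it infinite. At densities of Sobolev smoothness $9/2$ the unrestricted selector remains root-$n$ consistent for the asymptotically optimal bandwidth, with the efficient variance. On the line, a corrected selector is efficient under the same condition and has asymptotic worst-case ratio at most $1+(2\sqrt2-1)/\gamma$.

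**Keywords:** Kernel density estimation, bandwidth selection, Fourier series based selectors, oracle inequality, worst-case efficiency.

**AMS Subject Classification:** 62G07, 62G20.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations with a square integrable density $f$, let $K$ be the standard normal density, and consider the estimator

$$f_{n,h}(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big).$$

Write $\mathrm{ISE}(h)=\|f_{n,h}-f\|_2^2$ and $\mathrm{MISE}(h)=\mathrm E\,\mathrm{ISE}(h)$, and let $h_0$ minimize the latter (for its existence see Chacón *et al.* [2]). If $f''\in L_2$, then $h_0$ is asymptotically equivalent to

$$h_1=\big(2\sqrt\pi\,\|f''\|_2^2\,n\big)^{-1/5}.\tag{1}$$

The two main ways of choosing $h$ from the data have opposite merits. Least squares cross-validation is asymptotically optimal for every bounded density (Stone [17]), but its relative error at smooth densities is of order $n^{-1/10}$ (Hall and Marron [8]). Oracle inequalities without smoothness conditions are also known for the comparison methods of Goldenshluger and Lepski [6] and Lacour *et al.* [13].

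Plug-in methods insert an estimate of $\|f''\|_2^2$ in (1) or in a refinement of it. At smooth densities they are far more stable (Sheather and Jones [16], Hall *et al.* [7], Politis [15]), and they can attain the root-$n$ variance bound of Fan and Marron [5]. Their theory, including the recent work of Kabgani and Lotfian [11], assumes that (1) is meaningful. Loader [14] argued that their stability is paid for by severe oversmoothing in difficult problems.

Tenreiro [18, 19] estimated $\|f''\|_2^2$ by a truncated Fourier series, choosing the number of terms by the criterion of Hart [9] subject to an upper limit. In the simulations of [18], a small limit made the selector behave like a classical plug-in rule, while a large limit made it competitive with cross-validation on hard-to-estimate densities. The theory in [18] covers only smooth densities and limits of order $o(n^{1/5})$. It therefore leaves open how much this selector can lose on a hard density.

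The purpose of this paper is to answer that question exactly. We remove the upper limit and compute

$$\lim_{n\to\infty}\ \sup_f\ \frac{\mathrm E\,\mathrm{ISE}(\hat h)}{\mathrm{MISE}(h_0)},$$

where $f$ need be neither smooth nor bounded. The limit is a small constant, although the functional being estimated may be infinite. The result is of the same kind as the bound 0.864 of Hodges and Lehmann [10] for the efficiency of the Wilcoxon test. We know of no published result of this kind for a plug-in bandwidth.

Apart from [18, 19], the closest earlier work is that of Chiu [3, 4]. He estimated $\|f''\|_2^2$ and the MISE from the empirical characteristic function below a data-based cut-off, and obtained root-$n$ rates for smooth densities. The selectors studied here are essentially those of Tenreiro and Chiu. Our contribution is their worst-case analysis.

Section 2 defines the selector and Section 3 states the main theorem. Section 4 treats smooth densities and a corrected selector, and Section 5 gives some conclusions. All proofs are in Section 6.

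## 2. The unrestricted Fourier series based plug-in method

Let $\varphi$ and $\varphi_n$ be the characteristic function of $f$ and its empirical version. An unbiased estimator of $|\varphi(t)|^2$ is

$$s_n(t)=\frac{n|\varphi_n(t)|^2-1}{n-1}=\frac1{n(n-1)}\sum_{i\ne j}\cos t(X_i-X_j).$$

We treat two settings together. Each has a class $\mathcal D$ of densities and a measure $m$ on the frequencies $t>0$.

**(S) Series.** Fix $a<b$ and a nondegenerate compact interval $I\subset(a,b)$. The class $\mathcal D$ consists of all square integrable densities vanishing outside $I$. With $\delta=2\pi/(b-a)$, the measure $m$ gives mass $\delta$ to each of $\delta,2\delta,\dots$

**(I) Integral.** The class $\mathcal D$ consists of all square integrable densities on $\mathbb R$, $m$ is Lebesgue measure, and $\delta=0$.

The margin in (S) ensures that the Fourier coefficients register jumps at the ends of the support, which they fail to do for the uniform density on $[a,b]$.

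Fix $\gamma>0$, and let $\hat T$ be the smallest minimizer over $T\ge0$ of

$$H(T)=m(0,T]-\gamma(n+1)\int_{(0,T]}s_n\,dm.$$

It exists almost surely, since the integral is bounded in $T$ when the observations are distinct. With $V=\sqrt\pi/2$, put

$$\hat\Psi=n\int_{(0,\hat T]}t^4s_n(t)\,dm(t),\qquad \hat h=(V/\hat\Psi)^{1/5}.\tag{2}$$

This is (1) with $\|f''\|_2^2$ replaced by $\hat\Psi/(\pi n)$. We shall see that $\hat\Psi>0$ whenever $\hat T>0$. If $\hat T=0$ we set $\hat h=\infty$ and $f_{n,\infty}=0$.

In setting (S), $H(N\delta)/(\pi n)$ is criterion (5) of [18], which for $\gamma=1$ is Hart's. Thus $\hat h$ is the bandwidth $\hat h_{1,\hat N}$ of [18], with $\hat N=\hat T/\delta$ free to be any nonnegative integer.

## 3. The worst case

For $f\in\mathcal D$ let

$$\rho_n(f)=\mathrm E\,\mathrm{ISE}(\hat h)/\mathrm{MISE}(h_0).$$

Put $W=\gamma V$, $q(u)=(1-e^{-u^2/2})^2$, and

$$D(h;x,y)=W\Big(\frac1h+\frac{h^4}4\Big)+x\,q(hx)+\int_x^yq(ht)\,dt.$$

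Define

$$\rho_+(\gamma)=\sup_{0<h\le1,\ 0\le x\le y<\infty}\frac{D(1;x,y)}{D(h;x,y)},\qquad \rho_-(\gamma)=W^{4/5}+q(W^{1/5}).$$

The supremum is finite, because $D(1;x,y)\le 5W/4+y$ and $D(h;x,y)\ge W/h+q(1)(y-1/h)_+$.

**Theorem 1.** *Let $\gamma>0$ and $\rho(\gamma)=\max\{\rho_+(\gamma),\rho_-(\gamma)\}$. The following hold in both settings.*

(i) $\displaystyle\lim_{n\to\infty}\sup_{f\in\mathcal D}\rho_n(f)=\rho(\gamma)$.

(ii) *There are fixed densities with $\limsup_n\rho_n(f)=\rho(\gamma)$. They include a dense $G_\delta$, for the uniform distance, of the continuous densities vanishing outside $I$. In setting* (I), *$I$ is any nondegenerate compact interval.*

| $\gamma$ | 0.5 | 0.75 | 1 | 1.25 | 1.4 | 1.5 | 2 |
|---|---|---|---|---|---|---|---|
| $\rho(\gamma)$ | 2.51 | 1.93 | 1.62 | 1.44 | 1.37 | 1.44 | 1.80 |

TABLE 1. Approximate numerical values of $\rho(\gamma)$. They are not used in the proofs.

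The two terms correspond to two ways of failing.

- The term $\rho_+$ is nonincreasing in $\gamma$ and measures oversmoothing. It arises from a smooth density carrying a band of ripples just too weak to be retained by the criterion.
- The term $\rho_-$ is increasing in $\gamma$ and measures undersmoothing. It arises from a single ripple just strong enough to be retained, which the kernel estimator would do better to ignore.

The proof shows that nothing is worse than these two configurations. It also shows that $\rho(\gamma)>1.35$ for every $\gamma$.

The absence of an upper limit on the number of terms is essential.

**Proposition 1.** *In setting* (S), *replace $\hat T$ in* (2) *by $\delta\hat N$, where $\hat N$ is any statistic bounded by a deterministic $M_n=o(n)$, and set $\hat h=\infty$ if $\hat\Psi\le0$. Then $\rho_n(f_n)\to\infty$ for some uniformly bounded sequence $f_n\in\mathcal D$.*

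## 4. Smooth densities and a corrected selector

The selector of Theorem 1 keeps the usual advantage of plug-in rules.

**Theorem 2.** *Let $\gamma>0$ and let $f\in\mathcal D$ be fixed, in either setting.*

(i) *If $f$ has a weak second derivative in $L_2(\mathbb R)$, then $\hat h/h_1\to1$ in probability and $\rho_n(f)\to1$.*

(ii) *If $\int t^9|\varphi|^2dm<\infty$, then*

$$\sqrt n\,(\hat h/h_1-1)\xrightarrow{d}N(0,\Sigma_f),\qquad \Sigma_f=\frac{4\operatorname{Var}f^{(4)}(X_1)}{25\,\|f''\|_2^4}.$$

The variance $\Sigma_f$ is the bound of Fan and Marron [5]. In [18], consistency requires smoothness above $5/2$. The root-$n$ rate there requires smoothness above 5 and two-sided restrictions on $\hat N$. With other cut-offs, root-$n$ estimation of $\|f''\|_2^2$ is possible for smoothness above $17/4$ (Bickel and Ritov [1]).

The loss in Theorem 1 can be made arbitrarily small by giving up formula (1). Following the idea of Chiu [3], let $\tilde h$ be the smallest minimizer over $[\hat h,\infty]$ of

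$$\tilde R(h)=\frac Vh+n\int_{(0,\hat T]}q(ht)s_n(t)\,dm(t),\qquad q(\infty)=1.$$

**Theorem 3.** *In setting* (I), *for every fixed $\gamma>0$:*

(i) $\displaystyle\limsup_{n\to\infty}\sup_{f\in\mathcal D}\frac{\mathrm E\,\mathrm{ISE}(\tilde h)}{\mathrm{MISE}(h_0)}\le1+\frac{2\sqrt2-1}\gamma$.

(ii) *If $f$ is fixed and $\int t^9|\varphi|^2dm<\infty$, then $\sqrt n(\tilde h/h_0-1)\xrightarrow{d}N(0,\Sigma_f)$.*

## 5. Conclusions

With an unrestricted number of terms, the Fourier series based plug-in bandwidth is efficient at sufficiently smooth densities, and its risk is asymptotically within the factor $\rho(\gamma)$ of the optimum uniformly over $\mathcal D$. This supports the good behaviour on hard densities observed in [18]. On the line, the corrected selector with large $\gamma$ combines root-$n$ efficiency with a worst-case factor as close to one as desired.

The results are asymptotic and concern the Gaussian kernel. They do not cover the data-based interval or the positive-part coefficient estimates used in the simulations of [18]. The value $\gamma=0.75$ was chosen there to stabilize $\hat N$ in small samples. Table 1 gives the asymptotic worst-case price of that choice, but does not measure its small-sample benefit.

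## 6. Proofs

We first solve a deterministic extremal problem. We then show that it describes every limit of the statistical problem. Below, $c$ and $C$ are positive constants that may change from line to line, $\Delta_t$ is the unit mass at $t$, and $\|\mu\|$ is the total mass of a measure $\mu$.

### 6.1. The extremal problem

Put $\beta(u)=q(u)/u^4$ and $\omega(u)=q'(u)/u^3$, so that $\beta(0)=1/4$ and $\omega(0)=1$. With $z=u^2/2$,

$$\beta(u)=\frac14\int_0^1\!\!\int_0^1e^{-z(s+s')}ds\,ds',\quad \omega(u)=e^{-z}\frac{1-e^{-z}}z,\quad \frac{uq''(u)}{q'(u)}=1-2z+\frac{2z}{e^z-1}.$$

We use three facts, the first two of which follow from these formulas.

(a) The functions $\beta$ and $\omega$ decrease, and $-u\beta'(u)\le1/(2e)<1/5$.

(b) The function $uq''/q'$ decreases from 3 to $-\infty$. Hence $q'(u)/u^2$ first increases and then decreases. Also, for $h<1$, the ratio $q'(t)/q'(ht)$ decreases in $t$ from $h^{-3}$ to 0.

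(c) $1/u+q(u)\ge1$ for all $u>0$.

Fact (c) is trivial for $u\le1$. Otherwise write $u(1-q(u))=2v-v^2/u$ with $v=ue^{-u^2/2}\le e^{-1/2}$. For $1\le u\le3/2$ this is at most $2e^{-1/2}-2/(3e)<1$. For $u\ge3/2$ it is at most $3e^{-9/8}<1$.

A *profile* consists of $T\in[0,\infty)$, a finite measure $\mu$ on $[0,T]$ and a finite measure $\sigma$ on $(0,\infty]$, such that

$$\int_{[t,T]}u^{-4}d\mu(u)\ge\frac{T-t}\gamma\quad(0<t<T),\qquad \sigma(0,t]\le\frac{(t-T)_+}\gamma\quad(0<t<\infty).\tag{3}$$

Here $\mu$ will be the retained spectral energy weighted by $t^4$, and $\sigma$ the discarded energy. The risk and the plug-in bandwidth of a profile are

$$R(h)=\frac Vh+h^4\int\beta(ht)\,d\mu(t)+\int q(ht)\,d\sigma(t),\qquad g=(V/\|\mu\|)^{1/5}.$$

**Lemma 1.** *If $\mu\ne0$, then $R(g)\le\rho(\gamma)\inf R$. If $\mu=0$, then $\|\sigma\|\le\rho(\gamma)\inf R$.*

*Proof.* If $\mu=0$ then $T=0$, and the second claim follows from the first applied to $(0,\varepsilon\Delta_0,\sigma)$ as $\varepsilon\to0$.

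Let $\mu\neq0$. Dilating the frequencies by $\kappa$, and multiplying $\mu$ by $\kappa^5$ and $\sigma$ by $\kappa$, preserves (3) and replaces $R(h)$ by $\kappa R(\kappa h)$. So we may normalize either $g$ or a positive $T$.

*Step 1: $R(g)\le\rho_+R(h)$ for $h<g$.* Take $g=1$, so that $\|\mu\|=V$. Note that $\rho_+\ge1$, and put $p(t)=q(t)-\rho_+q(ht)$. Then

$$R(1)-\rho_+R(h)=V\Big(1-\frac{\rho_+}h\Big)+\int\{\beta(t)-\rho_+h^4\beta(ht)\}\,d\mu+\int p\,d\sigma.$$

If $\rho_+h^4\ge1$, all three terms are nonpositive by (a).

Otherwise the middle term is at most $V(1-\rho_+h^4)/4$. By (b), $p$ increases from 0 to a maximum and then decreases to $1-\rho_+\le0$. The function $p^*(t)=\sup_{u\ge t}p(u)_+$ is nonincreasing and vanishes at infinity. Since $\sigma(0,t]\le t/\gamma$,

$$\gamma\int p\,d\sigma\le\int_0^\infty p^*(t)\,dt=\sup_{x\le y}\Big\{xp(x)+\int_x^yp(t)\,dt\Big\}.$$

Therefore

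$$\gamma\{R(1)-\rho_+R(h)\}\le\sup_{x\le y}\{D(1;x,y)-\rho_+D(h;x,y)\}\le0.$$

*Step 2: reductions for $h>g$.* Now $\sigma$ contributes at least as much to $R(h)$ as to $R(g)$, so we may take $\sigma=0$. If $T=0$, then $g$ minimizes $R$. Hence we take $T=1$. By moving an atom of $\mu$ at 0 slightly to the right and passing to the limit, we may assume that there is none.

Let $\gamma_1=1.23/V$. With $\Phi$ the standard normal distribution function,

$$Q(u):=\int_0^uq=u-2\sqrt{2\pi}\,\{\Phi(u)-\tfrac12\}+\sqrt\pi\,\{\Phi(\sqrt2u)-\tfrac12\}.$$

At $\gamma_1$ this gives $D(1;2.5,5)>6.29$ and $D(0.4;2.5,5)<4.61$. Hence

$$1.35<\rho_-(\gamma_1)<1.36<\rho_+(\gamma_1).$$

The function $\rho_+$ is nonincreasing. Indeed, for $h\le1$ the coefficient of $W$ in $D$ is smallest at $h=1$, and the remaining part of $D$ is largest there. Moreover, a profile with $\sigma=0$ remains a profile when $\gamma$ increases. It therefore suffices to prove

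$$R(g)\le\rho_-(\gamma)R(h)\qquad\text{when }W\ge1.23.\tag{4}$$

For $\gamma<\gamma_1$, (4) then bounds $R(g)/R(h)$ by $\rho_-(\gamma_1)<\rho_+(\gamma)$.

Assume $W\ge1.23$, so that $\rho_->1.35$. Put $w=W^{1/5}$, $d\xi=\gamma t^{-4}d\mu$ and $\psi=\int t^4d\xi$. Then

$$\xi[t,1]\ge1-t,\qquad g^5\psi=W,\qquad\gamma R(h)=\frac Wh+\int q(ht)\,d\xi.$$

*Step 3: proof of* (4) *when $g\le w$ or $h\le2$.* Write

$$\gamma R(h)=\psi\{g^5/h+q(h)\}+\int\{q(ht)-t^4q(h)\}\,d\xi.$$

The integrand vanishes at $h=0$, and its derivative in $h$ is $h^3t^4\{\omega(ht)-\omega(h)\}\ge0$. Thus

$$\frac{R(g)}{R(h)}\le\max\Big\{1,\ \frac{g^4+q(g)}{g^5/h+q(h)}\Big\}.$$

We bound the last fraction in three cases.

- If $g\le1$, the denominator is at least $g^4\{g/h+q(h/g)\}\ge g^4$, by (a) and (c). The fraction is at most $5/4$.
- If $1\le g\le w$, the denominator is at least 1 by (c), and the numerator is at most $\rho_-$.
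- If $g\ge1$ and $h\le2$, the denominator is at least $g^5/h+\beta(2)h^4\ge\frac54\{4\beta(2)\}^{1/5}g^4>0.89g^4$. The numerator is at most $(1+\beta(1))g^4<1.16g^4$. The fraction is below 1.31.

*Step 4: proof of* (4) *when $g\ge w$ and $h\ge2$.* Let $\langle\cdot\rangle$ denote the mean under the probability measure $t^4d\xi/\psi$, and let $r(t)=\min(1/t,e^{5/4})$. By (a),

$$\beta(gt)\le\beta(wt)\le\beta(w)+\tfrac15\log r(t).$$

We have $\rho_-=w^4(1+\beta(w))$, and Jensen's inequality gives $1+\langle\log r\rangle/5\le\langle r\rangle^{1/5}$. Hence

$$\gamma R(g)=w^4\psi^{1/5}\big(1+\langle\beta(gt)\rangle\big)\le\rho_-\Big(\int t^4r\,d\xi\Big)^{1/5}\le\rho_-\Big(\frac45+\frac15\int t^4r\,d\xi\Big).$$

So it is enough to show that

$$h\Big(\frac45-\int\ell\,d\xi\Big)\le1.23,\qquad\text{where }\ell(t)=q(ht)-\tfrac15t^4r(t).\tag{5}$$

We have $\ell\ge0$, because $q(ht)\ge t^4q(2)$ and $q(2)>0.74>e^{5/4}/5$. Also $\ell\ge\ell_0$, where $\ell_0(t)=q(ht)-t^3/5$. Here $\ell_0(0)=0<\ell_0(1)$, and by (b) the signs of $\ell_0'$ on $(0,1]$ are $-,+$ or $-,+,-$. Thus $\min\{(\ell_0)_+,\ell_0(1)\}$ is a nonnegative, nondecreasing minorant of $\ell$. Since $\xi[t,1]\ge1-t$, its $\xi$-integral is at least its Lebesgue integral.

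Let $\tau$ be the first point at which $\ell_0(\tau)=\ell_0(1)$. We obtain $\int\ell\,d\xi\ge\int_0^\tau\ell_0+(1-\tau)\ell_0(1)$. With $v=\tau h$, the left side of (5) is therefore at most

$$F(h,v)=\frac45v-Q(v)+\frac{v^4}{20h^3}+(h-v)(1-q(h)).$$

Let $u_*=2.2585\ldots$ solve $q(u_*)=0.85$. For all $u>0$,

$$F(u,u)=0.85u-Q(u)\le0.85u_*-Q(u_*)=1.222\ldots<1.23.\tag{6}$$

Put $z=h^2/2$, so that $hq'(h)=4ze^{-z}(1-e^{-z})$.

If $2\le h\le u_*$, then $hq'(h)\ge4\times0.199\times0.86>3/5$, so $\ell_0'(1)>0$. Hence $\ell_0\le\ell_0(1)$ on $[0,1]$, which gives $F(h,v)\le F(h,h)$ for every $v\le h$. So (6) applies.

If $h\ge u_*$, then $1-q(h)\le3/20$ and

$$\frac{hq'(h)}{4(1-q(h))}=\frac{z(1-e^{-z})}{2-e^{-z}}>1.$$

Consequently, for any $v\le h$ and $\theta=v/h$,

$$\frac{\partial F}{\partial h}=-\frac3{20}\theta^4+1-q(h)-(1-\theta)hq'(h)\le(1-q(h))\{1-\theta^4-4(1-\theta)\}\le0.$$

Thus $F(h,v)\le F(\max(u_*,v),v)<1.23$, by (6) and the preceding case. This proves (5). □

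### 6.2. The cut-off and the loss

Put $S=\sqrt n\varphi$, $Z=\sqrt n(\varphi_n-\varphi)$, $Y_T^2=\int_{(0,T]}|Z|^2dm$, and

$$d\nu=|S|^2dm,\qquad d\hat\nu=ns_n\,dm=\frac n{n-1}\big(|S+Z|^2-1\big)\,dm.$$

Note that $(|S+Z|^2-2)\,dm\le d\hat\nu\le|S+Z|^2dm$. Define

$$L(h)=\int\big|e^{-h^2t^2/2}(S+Z)-S\big|^2dm,\qquad R_n(h)=\frac Vh+\int q(ht)\,d\nu,\qquad\Lambda=\inf R_n.$$

By Parseval's identity, $L(h)=\pi n\,\mathrm{ISE}(h)$ in setting (I). In setting (S) the same holds, for finite $h$, with the error $f_{n,h}-f$ periodized onto $[a,b]$. In both settings $\pi\|f\|_2^2=\int|\varphi|^2dm+\delta/2$.

By *working in unit $J$* we mean multiplying the observations, and $a$, $b$, $I$, by $J$. This multiplies bandwidths by $J$. It divides frequencies, $\delta$, $\|f\|_2^2$, the masses of $\nu$ and $\hat\nu$, and $L,R_n,\Lambda$ by $J$. Risk ratios are unchanged.

Let $\lambda_n=n/(\gamma(n+1))$. Since $\hat T$ minimizes $H$, and is a multiple of $\delta$ in setting (S),

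$$\hat\nu(t,\hat T]\ge\lambda_n(\hat T-t)\quad(t\le\hat T),\qquad\hat\nu(\hat T,t]\le\lambda_n(t-\hat T)\quad(t\ge\hat T).\tag{7}$$

In particular $\hat\Psi=\int_0^{\hat T}4t^3\hat\nu(t,\hat T]\,dt\ge\lambda_n\hat T^5/5$. Since $|S+Z|^2dm=(1-1/n)\,d\hat\nu+dm$, it follows that for every $\eta>0$

$$\int_{(0,\hat T]}t^4|S+Z|^2dm\le C\hat\Psi,\qquad\int_{(\hat T,\eta]}|S+Z|^2dm+|\hat\nu|(\hat T,\eta]\le C\eta.\tag{8}$$

Intervals with reversed endpoints are taken to be empty. As $q(u)\le u^4/4$, (8) gives

$$\int_{(0,\eta]}q(\hat ht)|S+Z|^2dm\le C(1/\hat h+\eta).\tag{9}$$

Let $w\in L_2(m)$ vanish beyond $T$, and put $G(x)=\int w(t)e^{itx}dm(t)$. Then $\|G\|_\infty\le\sqrt T\|w\|$, and $\|G\|_2=\sqrt{2\pi}\|w\|$ on the line or on one period. Hence

$$\mathrm E\Big|\int wZ\,dm\Big|^2\le\int|G|^2f\le\sqrt{2\pi T}\,\|f\|_2\|w\|^2.\tag{10}$$

We use the following form of Talagrand's inequality (Klein and Rio [12]). Let $Y=\sup_\chi\sum_i\chi(X_i)$, over a countable class of centred functions with $|\chi|\le B$. Put $v=n\sup_\chi\operatorname{Var}\chi(X_1)+2B\,\mathrm EY$. Then

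$$\mathrm P(|Y-\mathrm EY|\ge x)\le2\exp\{-x^2/(2v+3Bx)\}.$$

**Lemma 2.** *Suppose that, in the chosen unit, $\nu(1,\infty)\le C_0$ and $\|f\|_2^2\le C_0n^{-1/11}$. Then, uniformly in such $f$, $Y_T^2\to T$ in probability for each $T>0$. Moreover, for large $n$ there is an event $\Omega$ on which $\hat T\le C$ and $Y_T^2\le CT^2$ for all $T\ge1$, and for which $n^2\mathrm E[1+\hat T;\Omega^c]\to0$ uniformly.*

*Proof.* We have $Y_T=\sup\operatorname{Re}\int wZ\,dm$ over a countable dense subset of the unit ball of $L_2((0,T],m)$. We may take $B=2\sqrt{T/n}$, and $\mathrm EY_T\le\sqrt T$. By (10), for $T$ bounded away from zero,

$$\mathrm P\big(|Y_T-\mathrm EY_T|\ge y\sqrt T\big)\le2\exp\{-cn^{1/22}y^2/(1+y)\}.$$

For fixed $T$ this gives $\operatorname{Var}Y_T\to0$, while $\mathrm EY_T^2=\int_{(0,T]}(1-|\varphi|^2)\,dm\to T$. The first claim follows.

Applying the same bound on a fine geometric grid shows that

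$$Y_T^2\le\Big(1+\frac1{2\gamma}\Big)T\qquad\text{for all }1\le T\le n^9,\tag{11}$$

except with probability at most $C(\log n)\exp(-cn^{1/22})$.

Let $\Omega$ be the event that (11) holds and $\hat T\le n^9$. Since $|Z|^2\le4n$, we have $Y_T^2\le CT^2$ on $\Omega$ for all $T\ge1$. If $\hat T>1$ on $\Omega$ and $n\ge7$, then (7) gives

$$\Big(1+\frac3{4\gamma}\Big)(\hat T-1)\le\int_{(1,\hat T]}|S+Z|^2dm\le\Big\{\sqrt{C_0}+\sqrt{(1+1/(2\gamma))\hat T}\Big\}^2.$$

So $\hat T\le C$.

It remains to control very large values of $\hat T$. Let $d_{ij}$ be the distance between $X_i$ and $X_j$, taken modulo $b-a$ in setting (S). Then

$$\Big|\int_{(0,T]}\cos t(X_i-X_j)\,dm\Big|\le\min(T,\pi/d_{ij}).$$

If $\hat T\ge A>0$, the inequality $H(\hat T)\le0$ therefore gives

$$\sum_{i\ne j}\min\{1,\pi/(Ad_{ij})\}\ge n/(2\gamma).$$

Terms with $d_{ij}>d:=4\pi\gamma n/A$ contribute at most $n/(4\gamma)$. So at least $n/(8\gamma)$ unordered pairs have $d_{ij}\le d$. For large $n$, either two of these pairs are disjoint, or at least four share an index. In both cases there are two disjoint pairs, each at distance at most $2d$.

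As $\mathrm P(d_{12}\le2d)\le4d\|f\|_2^2$, we get $\mathrm P(\hat T\ge A)\le Cn^6/A^2$. Hence $\mathrm E[1+\hat T;\hat T>n^9]\le Cn^{-3}$, which completes the proof. □

**Lemma 3.** (i) *Suppose that, in the chosen unit,*

$$\int\min(1,t^4)\,d\nu\le C_0.\tag{12}$$

*Then $\delta+\|f\|_2^2\le Cn^{-1/5}$, so Lemma 2 applies. On $\Omega$ we have $\hat h\ge c$ and $L(\hat h)\le C$. Moreover $\mathrm E[L(\hat h);\Omega^c]\to0$ uniformly.*

(ii) *In the unit for which $\Lambda=1$, every $f\in\mathcal D$ satisfies* (12) *with an absolute constant $C_0$.*

(iii) *$\rho_n(f)=\mathrm EL(\hat h)/\Lambda+o(1)$, uniformly in $f\in\mathcal D$.*

*Proof.* (i) Splitting the integral at $t=n^{-1/5}$ gives $\int|\varphi|^2dm\le(1+C_0)n^{-1/5}$.

In setting (S), a Fejér kernel centred at $a$, of sufficiently large degree $k_0$, has mean value 1 and is at most $1/2$ on $I$. Integrating it against $f$ gives

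$$\sum_{k=1}^{k_0}|\varphi(k\delta)|^2\ge c.\tag{13}$$

Thus $\delta\le C\int|\varphi|^2dm$, and the first assertion follows.

On $\Omega$ we have $\hat\Psi\le2\int_{(0,C]}t^4(|S|^2+|Z|^2)\,dm\le C$, so $\hat h\ge c$. Summing over unit intervals and using $Y_T^2\le CT^2$, we also get

$$\int_{(A,\infty)}e^{-h^2t^2}|Z|^2dm\le C/A\qquad(h\ge c,\ A\ge1).\tag{14}$$

The function inside the modulus in $L(h)$ has the two expressions

$$Z-(1-e^{-h^2t^2/2})(S+Z)=e^{-h^2t^2/2}Z-(1-e^{-h^2t^2/2})S.\tag{15}$$

Use the first with (9) on $(0,1]$, and the second with (12) and (14) on $(1,\infty)$. This gives $L(\hat h)\le C$ on $\Omega$.

Finally, $\hat\Psi\le n\hat T^5$ for every sample, so

$$L(h)\le2nV/h+2\|\nu\|\le Cn^2(1+\hat T)\qquad(h\ge\hat h).\tag{16}$$

Lemma 2 now handles $\Omega^c$.

(ii) We have $0<\Lambda<\infty$, since $\nu$ is finite and nonzero. If $\Lambda=1$, choose $h$ with $R_n(h)\le2$. Then $h\ge V/2$, so $\int q(Vt/2)\,d\nu\le2$. This implies (12).

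(iii) We have $\mathrm EL(h)=\int e^{-h^2t^2}(1-|\varphi|^2)\,dm+\int q(ht)\,d\nu$. By (i) and (ii),

$$\sup_h|\mathrm EL(h)-R_n(h)|\le\delta+\int|\varphi|^2dm\le Cn^{-1/5}\Lambda.$$

This settles setting (I).

In setting (S), return to the original unit. There $\Lambda\ge cn^{1/5}$ and $\|f\|_2^2\le C\Lambda$. Put $h^*=n^{-1/10}$. The observations lie in $I$, so the Gaussian tails give

$$\big|\sqrt{\pi n\,\mathrm{ISE}(h)}-\sqrt{L(h)}\big|\le C\exp(-cn^{1/5})\qquad(h\le h^*).$$

The bias terms of $\pi n\,\mathrm{MISE}$ and $R_n$ increase with $h$. Restricting either infimum to $h\le h^*$ therefore changes it by at most $V/h^*=o(\Lambda)$. Hence $\pi n\,\mathrm{MISE}(h_0)=\Lambda(1+o(1))$.

If $\hat h>h^*$, then $\hat\Psi<V\sqrt n$, and (8) gives $\sum_{k=1}^{k_0}|\varphi_n(k\delta)|^2\le Cn^{-1/2}$. By (13) and Hoeffding's inequality, this event has probability at most $Ce^{-cn}$. On it $\mathrm{ISE}(\hat h)\le2\|f\|_2^2+C/h^*\le C\Lambda$, so it contributes $o(\Lambda)$ to $\pi n\,\mathrm E\,\mathrm{ISE}(\hat h)$. By (i), it also contributes $o(\Lambda)$ to $\mathrm EL(\hat h)$. □

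### 6.3. Passage to the limit

Consider any sequence of densities in $\mathcal D$, one for each $n$, in units for which (12) holds. Put the samples on one probability space. For every $A<\infty$,

$$\sup_{T\le A}|Y_T^2-T|\to0,\qquad\sup_{T\le A}\Big|\int_{(0,T]}t^2\bar SZ\,dm\Big|\to0\tag{17}$$

in probability. The first statement follows from Lemma 2 and monotonicity. The second holds for each fixed $T$ by (10) and (12). It is uniform because, by the Cauchy–Schwarz inequality, the oscillation of the integral on $[T,T']\subset[0,A]$ is at most $C_A(Y_{T'}^2-Y_T^2)^{1/2}$.

Call an outcome *regular* along a subsequence if $\Omega$ occurs eventually and (17) holds for all $A$. Every subsequence has a further one along which almost all outcomes are regular. Statements about convergence in probability can therefore be checked on regular outcomes.

**Lemma 4.** *For a regular outcome, every subsequence has a further one along which, for some profile $(T,\mu,\sigma)$, the following hold.*

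(i) *$\hat T\to T$, $t^4\nu|_{(0,\hat T]}\to\mu$ weakly, $\nu|_{(\hat T,\infty)}\to\sigma$ vaguely on $(0,\infty]$, and $\hat h\to g$. Moreover $\limsup\int_{(\hat T,\eta]}t^4d\nu\le C\eta^5$ for each $\eta>0$.*

(ii) *$R_n\to R$ and $L\to R$ locally uniformly on $(0,\infty)$, and $\Lambda\to\inf R$.*

(iii) *$L(\hat h)\to R(g)$ if $\mu\ne0$, and $\limsup L(\hat h)\le\|\sigma\|$ if $\mu=0$.*

*Proof.* (i) The limits $T,\mu,\sigma$ exist along a subsequence, by (12) and $\hat T\le C$. Let $w_n$ be functions with uniformly bounded supremum and variation, vanishing beyond some fixed $A$. Integration by parts in (17) gives

$$\int w_n(|Z|^2-1)\,dm\to0,\qquad\int w_nt^2\bar SZ\,dm\to0,\qquad\int w_nt^4\,d(\hat\nu-\nu)\to0.\tag{18}$$

Thus $\hat\Psi\to\|\mu\|$, and the last claim of (i) follows from (8).

By (18), $\hat\nu-\nu$ tends to zero uniformly over the subintervals of any compact subset of $(0,\infty)$. The first inequality of (7) therefore yields the first of (3). For $t>T$ and $0<\eta<t$, (7) and (8) give

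$$\nu(\max(\hat T,\eta),t]\le(t-T)/\gamma+C\eta+o(1).$$

Hence $\sigma(0,t)\le(t-T)/\gamma$ for all $t>T$. This yields the second inequality of (3).

(ii) Part (i) gives $R_n(h)\to R(h)$ for each $h$. The convergence is locally uniform, because $\kappa^{-1}\le R_n(\kappa h)/R_n(h)\le\kappa^4$ for $\kappa\ge1$.

Expand the square of the second expression in (15). Use (18) on $(0,A]$, and use (12), (14) and the Cauchy–Schwarz inequality beyond $A$. Letting $A\to\infty$ gives $L-R_n\to0$ locally uniformly.

Clearly $\limsup\Lambda\le\inf R$. Conversely, approximate minimizers of $R_n$ are bounded away from zero. Along a subsequence where they have a finite limit, $\liminf\Lambda\ge\inf R$ by local uniformity. Along one where they tend to infinity, monotonicity of the bias gives $R(h)\le V/h+\liminf\Lambda$ for every $h$, with the same conclusion.

(iii) The case $\mu\ne0$ follows from (ii). If $\mu=0$, then $T=0$ and $\hat h\to\infty$. By (9) and (15), the part of $L(\hat h)$ over $(0,\eta]$ has upper limit at most $C\eta$. By (14) and (15), the remaining part is at most $\nu(\eta,\infty)+o(1)\le\|\sigma\|+o(1)$. Let $\eta\to0$. □

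### 6.4. Proofs of Theorem 1 and Proposition 1

*Upper bound.* Take any sequence in $\mathcal D$, in the units for which $\Lambda=1$. Lemmas 1 and 4 show that $(L(\hat h)-\rho(\gamma))_+\to0$ in probability. By Lemma 3(i), $\limsup\mathrm EL(\hat h)\le\rho(\gamma)$. By Lemma 3(iii), $\limsup_n\sup_f\rho_n(f)\le\rho(\gamma)$.

*Lower bound.* Fix a $C^\infty$ density $f_0$ supported in $I$, and a finitely supported measure $\sigma_0=\sum_j\sigma_j\Delta_{t_j}$ on $(0,\infty)$. Let $J=o(n)$ satisfy $\pi n\|f_0''\|_2^2J^{-5}\to\psi_0<\infty$. Put

$$f_n(x)=c_nf_0(x)\Big\{1+\sum_j\alpha_j\cos(Jt_jx)\Big\},\qquad\alpha_j^2=\frac{2J\sigma_j}{\pi n\|f_0\|_2^2},$$

where $c_n\to1$ is the normalizing constant. For large $n$ we have $f_n\in\mathcal D$, and $f_n\to f_0$ uniformly.

The characteristic function of $f_n$ is

$$c_n\Big[\varphi_0(t)+\frac12\sum_j\alpha_j\{\varphi_0(t-Jt_j)+\varphi_0(t+Jt_j)\}\Big],$$

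where $\varphi_0$, the characteristic function of $f_0$, decreases rapidly. In both settings Parseval's identity gives $\int t^4|\varphi_0|^2dm=\pi\|f_0''\|_2^2$ and $\int|\varphi_0(t-Jt_j)|^2dm\to2\pi\|f_0\|_2^2$. Hence, in unit $J$,

$$\min(1,t^4)\,\nu\ \longrightarrow\ \psi_0\Delta_0+\min(1,t^4)\,\sigma_0\quad\text{weakly on }[0,\infty].\tag{19}$$

In particular (12) holds. By Lemma 4(i), every limiting profile satisfies $\mu\{0\}=\psi_0$ and $t^{-4}\mu|_{(0,T]}+\sigma=\sigma_0$. If these relations and (3) determine the profile, and $\mu\neq0$, then Lemmas 3 and 4 give

$$\rho_n(f_n)\to R(g)/\inf R.$$

We make two choices.

First take $\psi_0=V$, and $\sigma_0$ with $\sigma_0(0,t]<t/\gamma$ for all $t>0$. The first inequality of (3) excludes $T>0$. So the profile is $(0,V\Delta_0,\sigma_0)$, and $g=1$. Such measures $\sigma_0$ approximate

$$\gamma^{-1}\big(x\Delta_x+\text{Lebesgue measure on }(x,y)\big)$$

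weakly: move the mass to the right onto a fine grid, and multiply by a factor slightly below one. For the displayed measure, $\gamma R(h)=D(h;x,y)$. We thus obtain limits exceeding $\rho_+(\gamma)-\varepsilon$, for any $\varepsilon>0$.

Next take $J=\sqrt n$, so that $\psi_0=0$, and take $\sigma_0=\Delta_1/\gamma'$ with $\gamma'<\gamma$. The first inequality of (3) excludes $T>1$. The second excludes $T<1$, and also an atom of $\sigma$ at $T$. So the profile is $(1,\Delta_1/\gamma',0)$. It has $\gamma'R(g)=\rho_-(\gamma')$, while $\gamma'R(h)\to1$ as $h\to\infty$. Letting $\gamma'\uparrow\gamma$ completes the proof of part (i).

*Part* (ii). The continuous densities vanishing outside $I$ form a complete metric space. On it, $\mathrm E\,\mathrm{ISE}(\hat h)$ is lower semicontinuous by Fatou's lemma, and $\inf_h\mathrm{MISE}(h)$ is positive and upper semicontinuous. Hence the sets

$$\bigcup_{n\ge k}\{f:\rho_n(f)>\rho(\gamma)-1/k\},\qquad k=1,2,\dots,$$

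are open. They are dense, because the construction above approximates any smooth $f_0$. Baire's theorem and part (i) finish the proof. □

*Proof of Proposition 1.* Choose $J=o(n)$ with $J/(M_n+n^{1/5})\to\infty$, and let $f_n(x)=c_nf_0(x)(1+\cos Jx)$. In the original unit,

$$\hat\Psi\le\int_{(0,\delta M_n]}t^4|S+Z|^2dm=O_p(n+M_n^5).$$

So $J\hat h\to\infty$ in probability. On a small interval of fixed length around $J$, the Fourier transform of the estimator then tends to zero, whereas that of $f_n$ stays away from zero. Hence $\mathrm E\,\mathrm{ISE}(\hat h)\ge c$. On the other hand,

$$\mathrm{MISE}(h_0)\le C\|f_n''\|_2^{2/5}n^{-4/5}\le C(J/n)^{4/5}\to0.\qquad\square$$

### 6.5. Proof of Theorem 2

(i) In unit $J=1/h_1$, (19) holds with $\psi_0=V$ and $\sigma_0=0$. The only limiting profile is $(0,V\Delta_0,0)$, for which $g=1$ minimizes $R$. Apply Lemmas 3 and 4.

(ii) Choose $\theta_n\to0$ so slowly that $J=\theta_nn^{1/10}\ge n^{1/11}$ and $\int_{(n^{1/11},\infty)}t^9|\varphi|^2dm\le\theta_n^{10}$. In the original unit,

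$$\nu(J,\infty)\le J,\qquad\int_{(J,\infty)}t^4d\nu\le J^5=o(\sqrt n).$$

Lemma 2, applied in unit $J$, shows that $\hat T\le T_1:=CJ$ with probability tending to one, where we take $C\ge1$. By (8), replacing $\hat T$ by $T_1$ then changes $\hat\Psi$ by $O(J^5)$. Also $\mathrm E\int_{(0,T_1]}t^4(|Z|^2+1)\,dm=O(J^5)$. Therefore

$$\hat\Psi=\pi n\|f''\|_2^2+2\sqrt n\operatorname{Re}\int_{(0,T_1]}t^4\bar\varphi Z\,dm+o_p(\sqrt n).\tag{20}$$

The functions $\pi^{-1}\operatorname{Re}\int_{(0,T_1]}t^4\bar\varphi(t)e^{itx}dm(t)$ converge to $f^{(4)}$ in $L_2$ of the line or of one period, and $f$ is bounded. So the middle term of (20) equals

$$2\pi\sum_{i=1}^n\{f^{(4)}(X_i)-\mathrm Ef^{(4)}(X_1)\}+o_p(\sqrt n).$$

The central limit theorem and the delta method give the result. □

### 6.6. Proof of Theorem 3

(i) Take any sequence in $\mathcal D$, in the units for which $\Lambda=1$. By (8), $\tilde R(\tilde h)\le\tilde R(\hat h)\le C/\hat h$. Thus, on $\Omega$,

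$$\int_{(0,1]}q(\tilde ht)|S+Z|^2dm\le\tilde R(\tilde h)+2\hat T+C\le C.\tag{21}$$

As in Lemma 3, it follows that $L(\tilde h)\le C$ on $\Omega$. By (16), $\mathrm E[L(\tilde h);\Omega^c]\to0$.

Take a subsequence as in Lemma 4 along which $\tilde h$ converges in $(0,\infty]$. Let $R_0$ be the risk of the profile with $\sigma$ removed. By (18), $\tilde R\to R_0$ locally uniformly. Since $\omega\le1$, $R_0$ is nonincreasing on $(0,g]$. Hence

$$\limsup\tilde R(\tilde h)\le\inf R_0.\tag{22}$$

When $\mu=0$, (22) follows instead from $\tilde R(\tilde h)\le C/\hat h\to0$.

We claim that $\limsup\{L(\tilde h)-\tilde R(\tilde h)\}\le\|\sigma\|$. If $\tilde h$ has a finite limit, this follows from Lemma 4(ii).

Suppose that $\tilde h\to\infty$, and fix $\eta<1$. By (8), (15), (17) and (21), the part of $L(\tilde h)$ over $(0,\eta]$ is at most

$$\int_{(0,\min(\eta,\hat T)]}q(\tilde ht)\,d\hat\nu+C\sqrt\eta+o(1).$$

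The remaining part is at most $\nu(\eta,\infty)+o(1)$. By (18), this is at most

$$\int_{(\eta,\hat T]}q(\tilde ht)\,d\hat\nu+\|\sigma\|+o(1).$$

Adding the two bounds and letting $\eta\to0$ proves the claim.

The function $1-q$ decreases to zero, and its integral is $(2\sqrt2-1)V$. So (3) and (22) give, for every $h$,

$$\limsup L(\tilde h)\le R(h)+\int\{1-q(ht)\}\,d\sigma\le R(h)+\frac{(2\sqrt2-1)V}{\gamma h}\le\Big(1+\frac{2\sqrt2-1}\gamma\Big)R(h).$$

Since $\inf R=1$, part (i) follows as in Section 6.4.

(ii) In unit $1/h_1$ the limiting risk is $R_0(h)=V(1/h+h^4/4)$. Because $d\hat\nu\ge-2\,dm$, we have $\tilde R(\tilde h)\ge\tilde R(h)-C/h$ whenever $h\le\tilde h$. Together with (22), this excludes $\tilde h\to\infty$, and any finite limit must minimize $R_0$. Thus, in the original unit, $\tilde h/h_1\to1$ in probability.

Put

$$\Gamma(h)=\int t^4\omega(ht)\,d\nu,\qquad\tilde\Gamma(h)=\int_{(0,\hat T]}t^4\omega(ht)\,d\hat\nu.$$

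Differentiation gives

$$h^2\tilde R'(h)=h^5\tilde\Gamma(h)-V,\qquad\pi nh^2\,\mathrm{MISE}'(h)=h^5\Gamma(h)-V+O(h^3).$$

Repeat the derivation of (20) with the weight $\omega(ht)\in[0,1]$. Since $1-\omega(u)\le Cu^2$, the weight changes the linear term by at most $C\sqrt n\,h^2T_1^2Y_{T_1}$. This is $o_p(\sqrt n)$ for $h\le2h_1$. Hence, uniformly on $[h_1/2,2h_1]$,

$$\tilde\Gamma(h)-\Gamma(h)=\hat\Psi-\pi n\|f''\|_2^2+o_p(\sqrt n).\tag{23}$$

On that interval $\pi n\|f''\|_2^2-\Gamma(h)$ is positive and of exact order $n^{3/5}$. By (23), $\tilde R'(\hat h)<0$ with probability tending to one. Then $\tilde h$ is an interior minimizer, and

$$\tilde h^5\tilde\Gamma(\tilde h)=V=h_0^5\Gamma(h_0)+O(n^{-3/5}).$$

Finally, $|u\omega'(u)|\le Cu^2$, so $d\log(h^5\Gamma(h))/d\log h=5+O(h^2)$. Taking logarithms and using (23), we obtain

$$\log\frac{\tilde h}{h_0}=-\frac15\Big(\frac{\hat\Psi}{\pi n\|f''\|_2^2}-1\Big)+o_p(n^{-1/2}).$$

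The conclusion follows from the proof of Theorem 2(ii). □
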